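# On Block Order and User-Level Timing Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghazi and Ratliff showed that joint output/timing differential privacy (JOT-DP) is incompatible with useful accuracy when one user may contribute arbitrarily many records. They also showed that grouping records by user helps, given either a public contribution bound or stored block lengths. We ask what grouping achieves with neither, and find that the answer is decided by the *order* of the blocks.

If the blocks are sorted by identifier, the impossibility persists. If they are secretly shuffled, estimation becomes possible, but $n$ users can affect the output no more than $O(\log n)$ users could under ordinary DP. Under pure $\varepsilon$-JOT-DP, the optimal error for a mean is then $n^{-\Theta(\varepsilon)}$, and the optimal approximation factor for the number of users is $e^{\Theta(1/\varepsilon)}$. If the blocks are sorted by a secret hash that the program can evaluate, any DP computation can be run on a random $\Theta(\varepsilon)$ fraction of the users, with JOT-DP on all datasets. This counts users with additive error $O(\sqrt{n/\varepsilon})$, and we prove that no data-independent order does better.

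## 1 Introduction

Differential privacy (DP) [DMNS06] constrains what a program outputs, but an analyst may also see how long the program runs. Joint output/timing privacy requires both observations to be private together [BDDNT23, RV24, RV25]. Ghazi and Ratliff [GR26] studied this requirement when the protected unit is a user's whole contribution. They proved that if contributions are unbounded, no JOT-DP program can count users, even when accuracy is demanded only on datasets with one record per user.

Their positive results each add an assumption. Privacy is restricted to datasets with bounded or balanced contributions, or the input stores the length of every user's block. Even their result for data sorted by user needs a public contribution bound $N$. One case is left open: the records are grouped by user, there is no index, and privacy must hold however much a user contributes.

Grouping leaves the order of the blocks unspecified, so we treat that order as a design choice.

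**Definition 1.1 (JOT-DP for a layout).** A *layout* is a random key, drawn independently of the data, that determines a total order on user identifiers. The input array lists the users' blocks in this order. A program is $(\varepsilon,\delta)$-JOT-DP for the layout if, whenever $x$ and $x'$ differ by one user, their output/runtime pairs satisfy
$$\Pr[(Y,T)\in E]\le e^{\varepsilon}\Pr[(Y',T')\in E]+\delta$$
for every event $E$. The probabilities are over the key and the program's coins.

We consider three layouts.

- The *sorted* layout lists users by increasing identifier.
- The *hashed* layout gives each identifier $u$ an independent uniform tag $h(u)\in[0,1]$ and lists users by increasing tag. The program may consult $h$.
- The *shuffled* layout uses the same order, but the program cannot consult $h$. It receives the blocks in uniformly random order.

### 1.1 Motivating Examples

**Scanning a Prefix.** Suppose a program reads blocks from the left until it meets one too long to cross. In the sorted layout, a single user can stop it immediately. In a random order, that user typically appears after a constant fraction of the others, so the program collects a large random sample.

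**Hiding the Stopping Point.** The stopping point still leaks. With one enormous user the scan covers half of the users on average, and with two it covers a third. A natural remedy is to stop voluntarily after roughly an $\varepsilon$ fraction of the users. Tags make this possible, since they tell the program what fraction it has passed. Without tags it would need to know the number of users, which the input length does not reveal. We show that this obstacle cannot be avoided.

### 1.2 Contributions

| Layout | Counting users | Mean of $n$ bits | Reference |
|---|---|---|---|
| Sorted | no finite factor | $\Theta(1)$ | Corollary 3.2 |
| Shuffled | factor $e^{\Theta(1/\varepsilon)}$ | $n^{-\Theta(\varepsilon)}$ | Corollaries 5.2, 5.5; Theorem 5.6 |
| Hashed | $\pm\Theta(\sqrt{n/\varepsilon})$ | $\Theta(1/\sqrt{\varepsilon n})$ | Corollary 4.2; Theorem 4.3 |
| Any, with runtime unobserved | $\pm\Theta(1/\varepsilon)$ | $\Theta(1/(\varepsilon n))$ | standard |

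Table 1: Optimal error with probability $2/3$ under pure privacy, for small $\varepsilon$ and large $n$. Privacy is required on all datasets. As in [GR26, Theorem 4.1], accuracy is required only on well-behaved datasets, here those with one record per user.

Our main positive result is a compiler that needs no restriction on the domain.

**Theorem 1.2 (Informal Restatement of Theorems 4.1 and 4.3).** In the hashed layout, any $1$-DP computation for bounded contributions can be run on a random $\Theta(\varepsilon)$ fraction of the users, with pure $\varepsilon$-JOT-DP on all datasets. For counts and means, the resulting error is optimal among all layouts.

The shuffled layout produces arrays with exactly the same distribution, yet it is far weaker.

**Theorem 1.3 (Informal Restatement of Theorem 5.1).** In the shuffled layout, let the users' data be i.i.d. For every $\varepsilon$-JOT-DP program, doubling the number of users moves the output distribution by $O(\varepsilon)$ in total variation. Moreover, no event is more than $(2n)^{O(\varepsilon)}$ times likelier on $n$ users than on the empty dataset.

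Group privacy alone would give $\varepsilon n$ and $e^{\varepsilon n}$. The improvement comes from an exact identity that expresses the effect of one ordinary user through the effects of enormous ones, scaled by $1/n$.

The idea of concealing records behind a large contributor is from [GR26]. Their argument interleaves the records of different users, which grouping forbids. Secret hashing is known to make cardinality sketches private [SST20, DTT22]. In particular, Dickens, Thaler, and Ting subsample at rate $1-e^{-\varepsilon}$ and add phantom items, and our compiler borrows from both ideas. Those sketches read the entire input, so they do not protect runtime in our setting. Other resource lower bounds for private algorithms concern sublinear time [BFGM24] and memory [ELM26]. Our lower bounds assume no resource limit. To our knowledge, the effect of block order on timing privacy has not been studied.

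Section 2 fixes notation. Section 3 determines what a program can see in a grouped array and settles the sorted layout. Sections 4 and 5 treat the hashed and shuffled layouts, and Section 6 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Computational Model

We use the randomized RAM model of [RV24, GR26]. A program is given the input length, has random access to the records, and can draw a uniform integer from any finite range. A step reads at most one record. In the hashed layout, comparing a tag with a rational number takes one step.

Programs halt with probability one. Ours never read uninitialized memory, and the lower bounds fix it to zero, so we omit execution environments. Throughout, $0<\varepsilon\le1$, numerical parameters are rational, and time bounds are time-constructible.

### 2.2 Datasets and Adjacency

A dataset $x$ assigns a nonempty finite list of records, called a *block*, to each member of a finite set $\mathtt{users}(x)\subset\mathbb N$. Every record carries its user's identifier, and $|x|$ is the number of records. Two datasets are *adjacent* if one is obtained by adding a user to the other.

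Our programs take a parameter $B$. A user is *light* if it has at most $B$ records, and *heavy* otherwise. Privacy never depends on users being light. In the *mean* problem, each of $n$ users holds one bit and the target is their average.

### 2.3 Timing Privacy

Let $p,p'$ be the probabilities of an event on adjacent inputs of an $(\varepsilon,\delta)$-DP mechanism, and put $\bar\delta=\delta/(e^\varepsilon-1)\le\delta/\varepsilon$. The definition gives
$$p+\bar\delta\le e^\varepsilon(p'+\bar\delta)\qquad\text{and}\qquad|p-p'|\le\varepsilon+\delta.\tag{1}$$
Both inequalities can be iterated, and both survive averaging over a random pair of adjacent inputs.

**Truncation and Padding.** Let $P^t$ run $P$ for $t$ steps and output $\bot$ if $P$ has not halted. Its output is a function of the output and runtime of $P$, so it is DP whenever $P$ is JOT-DP. Conversely, suppose a program computes a DP value $v$ within a known time bound $f(v)$. By counting its steps and idling, it can make its runtime a function of $v$, and it is then JOT-DP.

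**Discrete Laplace Mechanism.** Adding discrete Laplace noise of scale $s$ to an integer of sensitivity one, and clamping to $[0,U]$, is $(1/s)$-DP. This can be done in fixed time $O(U)$ [GR26, Lemmas A.4 and A.5]. We always choose $s$ so that $e^{-1/s}$ is rational.

## 3 Grouped Datasets with Unbounded Contributions

We first show that a few very large users conceal everything between the first and last of them. In particular, they conceal how many users lie there.

Let $H$ be a nonempty finite set of identifiers outside $\mathtt{users}(x)$, and let $z\in H$. Given integers $m$ and $G$, form $x^{H,z}$ by adding $G$ records for $z$ and $m$ records for every other member of $H$, all with one fixed value. Given a key, let $a$ and $b$ be the first and last members of $H$ in its order. The *view* is
$$V=(\text{the blocks before }a,\ \ a,\ z,\ b,\ \ \text{the blocks after }b).$$

**Lemma 3.1.** For all integers $t,L,k_0\ge1$ and all $\eta\in(0,1)$, there is a distribution of $(m,G)$ with the following property. For every program $Q$ that reads at most $t$ records, there is a randomized map $\mathsf{Sim}$ such that
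$$d_{\rm TV}\big(\mathtt{out}(Q(x^{H,z})),\ \mathsf{Sim}(\sigma,V)\big)\le\eta$$
for every fixed key $\sigma$, whenever $|x|\le L$ and $|H|\le k_0$. The program may have unrestricted access to $\sigma$. If it has none, then $\mathsf{Sim}$ depends only on $V$.

*Proof.* Set $C=k_0+1$, $I=\lceil2^{t+1}/\eta\rceil$, $m_i=LC^i$, and $G_0=\lceil2Cm_I/\eta\rceil$. Independently choose $m$ uniformly from $\{m_1,\dots,m_I\}$ and $G$ uniformly from $\{G_0+1,\dots,2G_0\}$.

At most $Cm$ records do not belong to $z$. Hence, given $m$, the total length $N$ is within $Cm/G_0\le\eta/2$ of uniform on $\{G_0+1,\dots,2G_0\}$. At a cost of $\eta/2$, assume that $N$ is exactly uniform and independent of $m$, with the block of $z$ filling the remaining space. That block has more than $m$ records, since $N>2Cm_I$.

Define an *ideal array* of length $N$ from $V$ and $m$. Its first $m$ positions hold the blocks before $a$, followed by records of $a$. Its last $m$ positions hold records of $b$, followed by the blocks after $b$. All other positions hold records of $z$. The map $\mathsf{Sim}$ draws $m$ and $N$ and runs $Q$ on this array.

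When $m=m_i$, the real and ideal arrays agree outside the set $Z_i$ of positions whose rank from one of the two ends lies in $(m_i,Cm_i]$. The sets $Z_1,\dots,Z_I$ are disjoint. With the same coins, the two executions agree unless the ideal one reads a position in $Z_i$.

Fix $\sigma$, $V$, $N$, and the coins. As $m$ varies, each position of the ideal array takes at most two values. The $I$ ideal executions therefore form a binary decision tree of depth at most $t$, and together they read fewer than $2^t$ positions. So fewer than $2^t$ indices $i$ have an execution that reads $Z_i$. This event has probability at most $2^t/I\le\eta/2$. ∎

As a first consequence, the contribution bound in [GR26, Theorem 5.2] cannot be removed.

**Corollary 3.2.** If $P$ is $(\varepsilon,\delta)$-JOT-DP for the sorted layout, then for every event $E$ and every $x$ with $0\notin\mathtt{users}(x)$,
$$\Pr[\mathtt{out}(P(x))\in E]\le e^{4\varepsilon}\big(\Pr[\mathtt{out}(P(\varnothing))\in E]+\delta/\varepsilon\big).$$

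*Proof.* Take $H=\{0,w\}$ and $z=0$, where $w>0$ exceeds every identifier in $x$. Then $x^{H,z}$ and $\varnothing^{H,z}$ have the same view, so the outputs of $P^t$ on them are $2\eta$-close. Apply (1) twice between $x$ and $x^{H,z}$, and twice between $\varnothing^{H,z}$ and $\varnothing$. Let $\eta\to0$ and $t\to\infty$. ∎

When $\delta\le\varepsilon/1000$, an event of probability $2/3$ on such an $x$ has probability above $1/100$ on $\varnothing$. Fewer than $100$ disjoint sets of answers can have this property. This rules out counting within any fixed factor, and it forces error $\Omega(1)$ for means.

## 4 The Hashed Layout

### 4.1 A General Compiler

Let $\theta=2^{-j_0}$ be the power of two in $(\varepsilon/32,\varepsilon/16]$. Let $w$ be the distribution with $w_i=2^{j_0-i-1}$ for $i\ge j_0$. Define the left and right *windows*
$$W_i=\{u\in\mathtt{users}(x):h(u)<2^{-i}\},\qquad W_i^{\rm r}=\{u\in\mathtt{users}(x):h(u)>1-2^{-i}\}.$$
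A window is *$U$-admissible* if it has at most $U$ users and all of them are light.

The compiler obtains a time budget from the right end of the array, using the statistic of Flajolet and Martin [FM85]. It then halves a left window until the window is admissible, as in adaptive sampling [Fla90]. Both searches start at random levels. As a result, any outcome that a new user could force already occurs voluntarily with much larger probability.

**Program 1** Run $M$ on a private window, with failure parameter $\beta\in(0,1)$

1. Draw $J$ and $J^{\rm r}$ independently from $w$.
2. Let $K$ be the least $i\ge J^{\rm r}$ such that $W^{\rm r}_i$ is empty.
3. Set $U=\lceil4/\beta^2\rceil\,\theta\,2^K$.
4. Let $j$ be the least $i\ge J$ such that $W_i$ is $U$-admissible.
5. Run $M$ with parameter $U$ on the blocks of $W_j$, obtaining $y$.
6. Pad the runtime to a function of $(K,j)$, and output $(K,j,y)$.

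**Theorem 4.1.** Suppose that for each $U$, on arrays of at most $U$ light users, $M$ is $(1,\delta)$-DP under user insertion and deletion and has worst-case runtime $T(U)$. Then Program 1 is $(\varepsilon,\varepsilon\delta/4)$-JOT-DP for the hashed layout on all datasets. Its runtime is $O(K+jBU+T(U))$.

If $x$ has $n$ users, of which $k$ are heavy, then $j=J$ with probability at least $1-\beta-k\theta$. Given $J$, the window $W_J$ contains each user independently with probability $2^{-J}$, and $2^{-J}\ge\beta\theta$ with probability at least $1-\beta$.

*Proof.* Step 1 uses $O(j+K)$ coin flips, and Step 2 needs only the last record. Each admissibility test scans from the left and is decided within $BU+1$ records. Both searches end almost surely, because small enough windows are empty. This gives the time bound and justifies Step 6. It remains to show that $(K,j,y)$ is DP.

Let $x'$ be $x$ with a user $u$ added, and fix the tags of all users in $x$. Fix values of $K$ and $j$, and a set $E$ of values of $y$. On $x$, the probability of this outcome is a product $pq\mu$. Here $p$ is the probability that Step 2 returns $K$, $q$ is the probability that Step 4 then returns $j$, and $\mu$ is the probability that $M$ lands in $E$. If $W_j$ is not admissible, take $\mu=0$. Given $h(u)$, define $p',q',\mu'$ in the same way on $x'$.

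The windows are nested, and admissibility passes to subsets. Thus $p$ depends only on $W^{\rm r}_K$ and $W^{\rm r}_{K-1}$, while $q$ and $\mu$ depend only on $W_j$ and $W_{j-1}$. There are three disjoint cases.

- *$h(u)>1-2^{1-K}$.* This has probability $4\theta w_K$, and $q'\mu'=q\mu$. If $p'>0$, then $W_K^{\rm r}$ is empty in $x$, so the draw $J^{\rm r}=K$ shows that $p\ge w_K$. Hence $p'\le p/w_K$.
- *$h(u)<2^{1-j}$.* This has probability $4\theta w_j$, and $p'=p$. If $q'>0$, then $W_j$ is admissible in $x'$ and hence in $x$, so $q\ge w_j$. The two inputs to $M$ are then valid and differ by at most one user. Hence $q'\mu'\le(q/w_j)(e\mu+\delta)$.
- *Otherwise,* $p'q'\mu'=pq\mu$. This case has probability at least $1-4\theta$.

Averaging over $h(u)$ gives
$$(1-4\theta)\,pq\mu\ \le\ \mathbb E[p'q'\mu']\ \le\ \big(1+4\theta(1+e)\big)\,pq\mu+4\theta\delta\,pq .$$
Since $\theta\le\varepsilon/16$, both multipliers of $pq\mu$ lie in $[e^{-\varepsilon},e^\varepsilon]$. For a general event, sum over $(K,j)$ and use $\sum pq=1$. Averaging over the remaining tags proves privacy.

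For utility, suppose $n\ge1$. If $2^K<\beta n/2$, then no tag exceeds $1-2/(\beta n)$, an event of probability at most $e^{-2/\beta}\le\beta/2$. Otherwise $U\ge2\theta n/\beta$. By Markov's inequality, $|W_{j_0}|$ exceeds $2\theta n/\beta$ with probability at most $\beta/2$. It contains a heavy user with probability at most $k\theta$. Outside these events $W_J\subseteq W_{j_0}$ is admissible, so $j=J$. The last claim follows from $\Pr[J\ge j_0+i]=2^{-i}$. ∎

For fixed $\beta$, the budget satisfies $U=O(1+\varepsilon n)$ with probability $1-\beta$, because $2^K\le\max\{2^{J^{\rm r}},\,2/(1-\max_u h(u))\}$.

**Corollary 4.2.** In the hashed layout there are pure $\varepsilon$-JOT-DP programs that, on $n\ge1/\varepsilon$ users and with probability $2/3$, count users with error $O(\sqrt{n/\varepsilon})$ and estimate the mean with error $O(1/\sqrt{\varepsilon n})$. The counting bound holds even if up to $1/\varepsilon$ users are arbitrarily heavy.

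*Proof.* Take $\beta=1/20$. Let $M$ count users, add discrete Laplace noise of scale $1/\ln2$, and clamp to $[0,U]$. Report $2^jy$. Except with probability $2\beta+1/16$, we have $j=J$ and $2^J=O(1/\varepsilon)$. Given $J$, the variable $2^J|W_J|$ has mean $n$ and variance at most $2^Jn$. The noise has constant variance, and clamping only reduces it. Chebyshev's inequality gives error $O(\sqrt{n/\varepsilon}+1/\varepsilon)$.

For the mean, let $M$ release two such counts, one for users whose first value is $1$ and one for the rest. Each user affects only one count. Report the first count divided by their sum, or $0$ if the sum is zero. ∎

### 4.2 Optimality Among All Layouts

**Theorem 4.3.** There is an absolute constant $c\in(0,1)$ such that the following holds for $\delta\le\varepsilon/1000$ and $n\ge1/(c\varepsilon)$. Let $P$ be $(\varepsilon,\delta)$-JOT-DP for any layout, with unrestricted access to the key. If $P$ counts users, its error exceeds $c\sqrt{n/\varepsilon}$ with probability at least $1/2$ on some dataset of at most $n$ single-record users. If $P$ estimates the mean, its error exceeds $c/\sqrt{\varepsilon n}$ with probability at least $1/2$ on some dataset of $n$ users.

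*Proof.* Let $k=\lceil1/\varepsilon\rceil+2$, so that $k\varepsilon\le4$. Choose a uniform $k$-subset $H$ of $\{1,\dots,n+k\}$, let $z=\min H$, and call the other $n$ identifiers *candidates*. Draw a uniform integer $X\in[n/4,3n/4]$. Give bit $1$ to a uniform set of $X$ candidates and bit $0$ to the others.

For counting, $x$ has one record for each candidate with bit $1$. For the mean, $x$ stores every candidate's bit, and we multiply the output by $n$. In both cases the target is $X$. Put $\Delta=c\sqrt{n/\varepsilon}$.

We first bound the chance of estimating $X$ within $\Delta$ from $(\sigma,V)$. Fix $\sigma$ and $H$, and let $s$ be the number of candidates before $a$ or after $b$. The view is a function of their $s$ bits. The sum $Y$ of these bits is sufficient for $X$. With $p=X/n\in[1/4,3/4]$, Stirling's formula gives
$$\Pr[Y=y\mid X]=\frac{\mathrm{Bin}_{s,p}(y)\,\mathrm{Bin}_{n-s,p}(X-y)}{\mathrm{Bin}_{n,p}(X)}=O\left(\sqrt{\frac{n}{(s+1)(n-s+1)}}\right).$$
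Each value of $X$ has probability $O(1/n)$. For each of the $s+1$ values of $Y$, an estimate is within $\Delta$ of at most $2\Delta+1$ values of $X$. The success probability is therefore
$$O\left(\frac{2\Delta+1}{\sqrt n}\sqrt{\frac{s+1}{n-s+1}}\right).\tag{2}$$

For every $\sigma$, the ranks of $H$ among the $n+k$ identifiers form a uniform $k$-subset. Hence $\Pr[s=i]=(i+1)\binom{n-i+k-2}{k-2}/\binom{n+k}{k}$, and Vandermonde's identity yields
$$\mathbb E\frac{s}{n-s+1}=\frac{2}{k-2}\cdot\frac{\sum_{i=0}^n\binom{i+1}{2}\binom{n-i+k-2}{k-3}}{\binom{n+k}{k}}\le\frac2{k-2}\le2\varepsilon .$$
Since $\frac{s+1}{n-s+1}\le\frac{2s}{n-s+1}+\frac1n$, Jensen's inequality bounds the average of (2) by $O((2\Delta+1)\sqrt{\varepsilon/n})=O(\sqrt c)$.

By Lemma 3.1, $P^t$ estimates $X$ within $\Delta$ on $x^{H,z}$ with probability at most $O(\sqrt c)+\eta$. Apply (1) $k$ times, and let $\eta\to0$ and $t\to\infty$. Then $P$ succeeds on $x$ with probability at most $e^4(O(\sqrt c)+1/1000)$. This is below $1/2$ for small $c$, so some fixed $x$ is as claimed. ∎

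## 5 The Shuffled Layout

### 5.1 Lower Bounds

Fix a finitely supported distribution $\pi$ on nonempty lists of values, and a finite pool of identifiers. Let $x_n$ consist of $n$ users with uniformly random distinct identifiers from the pool and independent contents drawn from $\pi$.

**Theorem 5.1.** Let $P$ be $(\varepsilon,\delta)$-JOT-DP for the shuffled layout. Fix an event $E$, and put $p_n=\Pr[\mathtt{out}(P(x_n))\in E]$. If $1\le n\le n'$ and the pool has at least $n'+4$ identifiers, then
$$|p_{n'}-p_n|\le(\varepsilon+\delta)\big(8+18\ln(n'/n)\big),\tag{3}$$
$$p_n\le(en)^{150\varepsilon}\,(p_0+\delta/\varepsilon).\tag{4}$$

*Proof.* Apply Lemma 3.1 to $P^t$, with $k_0=4$ and with $L$ bounding $|x_{n'}|$. For $0\le i\le n'$ and $1\le k\le4$, draw $x_i$, a set $H$ of $k$ further random identifiers from the pool, and a uniform $z\in H$. Let $F_k(i)=\Pr[\mathsf{Sim}(V)\in E]$. Also let $F_0(i)=\Pr[\mathtt{out}(P^t(x_i))\in E]$.

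The real experiments for $(i,k)$ and $(i,k+1)$ can be coupled to use adjacent datasets, and so can those for $(i,k)$ and $(i+1,k)$. Each $F_k(i)$ is within $\eta$ of its real counterpart. Hence neighboring values of $F$ satisfy (1) with $\delta_1=\delta+4\eta$ in place of $\delta$.

*The law of the view.* Let $k\ge2$, and let $\ell$ and $r$ count the users before $a$ and after $b$. For $\ell+r\le i$, the pair $(\ell,r)$ has probability
$$\binom{i-\ell-r+k-2}{k-2}\Big/\binom{i+k}{k}.\tag{5}$$
Independently of $(\ell,r)$, each of the events $z=a$ and $z=b$ has probability $1/k$.

Condition on $(\ell,r)$ and on whether $z\in\{a,b\}$. The visible contents are then i.i.d., and the visible identifiers form a uniform distinct tuple. So the conditional law of $V$ depends on neither $i$ nor $k$. Let $f(\ell,r)$ be the conditional probability that $\mathsf{Sim}(V)\in E$ when $z\notin\{a,b\}$, and let $g(\ell,r)$ be the same when $z\in\{a,b\}$. Write $f_k(i)$ and $g_k(i)$ for their averages under (5). Then
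$$F_k=(1-2/k)f_k+(2/k)g_k .$$

*An exact identity.* For $k\ge3$, Pascal's rule applied to the numerator of (5) gives
$$(i+k)f_k(i)=i\,f_k(i-1)+k\,f_{k-1}(i).$$
Define a linear operator on sequences by $(D\psi)(i)=i\,(\psi(i)-\psi(i-1))$, with $(D\psi)(0)=0$. The recurrence says that $f_{k-1}=(1+D/k)f_k$, and the same holds for $g$. Consequently
$$F_4=\tfrac12(f_4+g_4),\qquad F_3=\tfrac13\big(1+\tfrac D4\big)(f_4+2g_4),\qquad F_2=\big(1+\tfrac D3\big)\big(1+\tfrac D4\big)g_4 .$$
The differences $d_3=F_3-F_4$ and $d_2=F_2-F_3$ therefore satisfy
$$6d_3=\big(\tfrac D2-1\big)f_4+(1+D)g_4,\qquad 6d_2=-\big(2+\tfrac D2\big)f_4+\big(2+\tfrac{5D}2+\tfrac{D^2}2\big)g_4 .$$
With $\varphi=f_4-(1+\frac D2)g_4$, these equations give
$$DF_4=6d_3+\varphi,\qquad(1+D)\varphi=6(d_3-d_2).$$
Now $((1+D)\varphi)(i)=(i+1)\varphi(i)-i\varphi(i-1)$, which telescopes. For $i\ge1$ we obtain
$$i\,\big(F_4(i)-F_4(i-1)\big)=6d_3(i)+\frac6{i+1}\sum_{j=0}^i\big(d_3(j)-d_2(j)\big).\tag{6}$$

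*The additive bound.* By (1), $|d_2|$ and $|d_3|$ are at most $\varepsilon+\delta_1$. So (6) gives $|F_4(i)-F_4(i-1)|\le18(\varepsilon+\delta_1)/i$. Sum over $n<i\le n'$, and use $|F_0-F_4|\le4(\varepsilon+\delta_1)$ at both ends. Letting $\eta\to0$ and $t\to\infty$ proves (3).

*The multiplicative bound.* Put $\tilde F_k=F_k+\delta_1/(e^\varepsilon-1)$ and $\Phi(i)=\max_{j\le i}\tilde F_4(j)$. By (1),
$$|d_3|\le(e^\varepsilon-1)\tilde F_4,\qquad|d_2|\le e^\varepsilon(e^\varepsilon-1)\tilde F_4,\qquad\Phi(i)\le e^\varepsilon\Phi(i-1).$$
The right side of (6) is thus at most $(12+6e^\varepsilon)(e^\varepsilon-1)e^\varepsilon\,\Phi(i-1)\le133\varepsilon\,\Phi(i-1)$. It follows that $\Phi(i)\le(1+133\varepsilon/i)\Phi(i-1)$, so $\Phi(n)\le(en)^{133\varepsilon}\Phi(0)$. Passing between $\tilde F_0$ and $\tilde F_4$ costs a factor $e^{4\varepsilon}$ at each end. The same limits prove (4). ∎

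**Corollary 5.2.** Let $P$ be $(\varepsilon,\delta)$-JOT-DP for the shuffled layout, with $\delta\le\varepsilon/1000$.

1. If $P$ counts users within a factor $\rho$ with probability $2/3$ on all sufficiently large datasets of single-record users, then $\rho=\Omega(e^{1/(216\varepsilon)})$.
2. If $n\ge1/(c\varepsilon)$ and $P$ estimates every mean of $n$ bits within $\alpha$ with probability $2/3$, then $\alpha+\delta/\varepsilon=\Omega(n^{-150\varepsilon})$.

*Proof.* For the first claim, take $n$ large, $n'=\lfloor\rho^2n\rfloor+1$, and $E=\{y\le\rho n\}$. Then $p_n-p_{n'}\ge1/3$, so (3) gives $1/3\le2\varepsilon(8+18\ln(2\rho^2))$.

The second claim is a packing argument in the style of [HT10]. Put $\alpha'=\alpha+2/\sqrt n$, which is $O(\alpha)$ by Theorem 4.3. The intervals of radius $\alpha'$ around the multiples of $3\alpha'$ in $[0,1]$ are disjoint. So one of them, $E$, has probability at most $3\alpha'$ on the empty dataset. Let $\pi$ be the Bernoulli distribution whose mean is the center of $E$. Chebyshev's inequality gives $p_n\ge2/3-1/16$, while (4) gives $p_n\le(en)^{150\varepsilon}(3\alpha'+\delta/\varepsilon)$. ∎

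### 5.2 Matching Programs

Call the owner of a uniformly random record *marked*. The marked user is independent of the block order. A *stopper* is a user who is heavy or marked, so every nonempty dataset has at least one.

Let $S$ be the rank of the first stopper among the blocks, with $S=1$ on the empty dataset, and let $\Lambda=\lfloor\log_2S\rfloor$. A left-to-right scan computes $\min\{S,R\}$ in time $O(BR)$. With $n\ge1$ users, of which $k$ are heavy, a union bound gives
$$\Pr[S\le s]\le(k+1)s/n.\tag{7}$$

For a fixed order, one user can change $\Lambda$ arbitrarily. We show that the *distribution* of $\Lambda$ moves by at most one. Calibrating noise to such a coupling is the principle behind the Wasserstein mechanism [SWC17].

**Lemma 5.3.** For adjacent $x$ and $x'$, the stopper sets and the ranks $S,S'$ can be coupled so that $|\Lambda-\Lambda'|\le1$ and the two sets of non-stoppers differ by at most one user.

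*Proof.* Let $x$ have $n$ users, and let $x'$ add the user $u$. If $n=0$, then $S=S'=1$. Otherwise, couple the marked users to be equal unless $u$ is marked in $x'$. If $u$ is marked, the non-stoppers of $x'$ are exactly the light users of $x$. In either case the non-stopper sets differ by at most one user, and the numbers of stoppers satisfy $\kappa\ge1$ and $\kappa'\in\{\kappa,\kappa+1\}$.

Given the stoppers, the law of $S$ depends only on $n$ and $\kappa$:
$$\Gamma(s):=\Pr[S>s]=\prod_{i=0}^{\kappa-1}\Big(1-\frac s{n-i}\Big)_+ .$$
If $\kappa'=\kappa$, inserting one non-stopper at a random position gives a coupling with $S\le S'\le S+1\le2S$. If $\kappa'=\kappa+1$, then $S'$ has tail $\Gamma'(s)=(1-\frac s{n+1})_+\Gamma(s)$. Since $\kappa\ge1$,
$$\Gamma(2s)\le\Gamma(s)^2\le\Gamma'(s)\le\Gamma(s).$$
The quantile coupling then has $S'\le S\le2S'$. ∎

**Theorem 5.4.** Let $0<\delta\le\varepsilon$ and $m\ge1$. For some $R=m\,(2\varepsilon/\delta)^{O(1/\varepsilon)}$, there is an $(\varepsilon,\delta)$-JOT-DP program for the shuffled layout that has fixed runtime $O(BR)$ and outputs either $\bot$ or the first $m$ blocks. On $n\ge1$ users, of which $k$ are heavy, it outputs $\bot$ with probability at most $(k+1)R/n$.

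*Proof.* We use an acceptance curve of the kind used in private partition selection [DVGM22]. Let $\lambda_0=\lceil\log_2(2m/\delta)\rceil$. Set $q_\lambda=0$ for $\lambda\le\lambda_0$, and for $\lambda\ge\lambda_0$ set
$$q_{\lambda+1}=\min\big\{1,\ q_\lambda+\tfrac\delta4+\tfrac\varepsilon2\min(q_\lambda,1-q_\lambda)\big\}.$$
Then $q_{\lambda+1}\le e^\varepsilon q_\lambda+\delta/2$ and $1-q_\lambda\le e^\varepsilon(1-q_{\lambda+1})+\delta/2$. So coins with consecutive biases are $(\varepsilon,\delta/2)$-indistinguishable.

While $q_\lambda\le1/2$, each step multiplies $q_\lambda+\delta/(2\varepsilon)$ by $1+\varepsilon/2$. After that, each step multiplies $1-q_\lambda+\delta/(2\varepsilon)$ by $1-\varepsilon/2$, until the curve reaches $1$. This happens at an index $\lambda_1=\lambda_0+O(\varepsilon^{-1}\ln(2\varepsilon/\delta))$. Put $R=2^{\lambda_1}$, which has the stated size because $1/\delta\le2^{1/\varepsilon}(2\varepsilon/\delta)$.

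The program computes $\min\{S,R\}$, outputs the first $m$ blocks with probability $q_\Lambda$, and pads to a fixed time. The bound on $\bot$ follows from (7).

For privacy, condition on an outcome of the coupling in Lemma 5.3. If $q_\Lambda=q_{\Lambda'}=0$, both outputs are $\bot$. Otherwise $S,S'\ge2^{\lambda_0}>m$, and the larger non-stopper set has at least $2^{\lambda_0+1}-1\ge2m/\delta$ members. On each side, the first $m$ users form a uniform ordered sample of the non-stoppers. The two samples are therefore $\delta/2$-close in total variation. Together with the guarantee for the coin, this gives $(\varepsilon,\delta)$-indistinguishability. Average over the coupling. ∎

**Corollary 5.5.** For each $n$, some pure $\varepsilon$-JOT-DP program for the shuffled layout estimates the mean of $n$ bits within $O(n^{-\Omega(\varepsilon)})$ with probability $2/3$.

*Proof.* For a target error $\alpha\le1$, apply Theorem 5.4 with $B=1$, $m=\lceil4/\alpha^2\rceil$, and $\delta=\varepsilon/(20(m+1))$. Compute the fraction of ones in the sample, using $0$ in place of $\bot$. With probability $1/20$, replace it by a uniform element of $\{0,\frac1m,\dots,1\}$. Pad to a fixed time.

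The replacement gives every output an extra mass $\delta/\varepsilon$. Since $\delta+\delta/\varepsilon\le e^\varepsilon\delta/\varepsilon$, the program is pure $\varepsilon$-JOT-DP. By Chebyshev's inequality, its error exceeds $\alpha$ with probability at most $1/16+1/20+R/n$. This is below $1/3$ once $n\ge10R=(2/\alpha)^{O(1/\varepsilon)}$. ∎

**Theorem 5.6.** There is a pure $\varepsilon$-JOT-DP program for the shuffled layout that, on every nonempty dataset of light users, counts users within a factor $e^{O(1/\varepsilon)}$ with probability $2/3$.

*Proof.* See Appendix A. ∎

## 6 Discussion

Useful timing privacy with unbounded contributions needs neither a restricted domain nor an index. It is enough to sort the records by a secret hash of the user identifier. The program should keep access to that hash, since discarding it turns error $1/\sqrt{\varepsilon n}$ into $n^{-\Theta(\varepsilon)}$. Theorem 4.3 also shows that no data-independent order can replace the stored block lengths of [GR26], which allow counting error independent of $n$ under approximate JOT-DP.

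These conclusions have limits. As in [GR26, Section 5], the grouping step must be unobserved. Our guarantees treat the hash as ideal and cover one release per key, so several queries must be bundled into one mechanism $M$ or run under fresh keys. The users built in Lemma 3.1 have sizes doubly exponential in the time bound. The lower bounds therefore describe the fully unbounded model, and when a public bound $N$ can be trusted, [GR26, Theorem 5.2] gives better accuracy. Finally, we have not determined the constants in the exponents for the shuffled layout.

## A Appendix

*Proof of Theorem 5.6.* We apply the growing-threshold search of [RV25] to $\Lambda$. Mark a user once, and let $c_i=4^i\lceil C/\varepsilon\rceil$ for a large constant $C$.

In round $i=1,2,\dots$, compute $\Lambda_i=\min\{\Lambda,c_i\}$ in time $O(B2^{c_i})$. Add discrete Laplace noise of scale $\Theta(2^i/\varepsilon)$, chosen to be $(\varepsilon2^{-i-1})$-DP, and clamp to $[0,c_i]$. Stop at the first round whose noisy value is below $c_i/2$. Then draw a fresh $(\varepsilon/2)$-DP estimate $y$ of $\Lambda_i$, with noise of scale $\Theta(1/\varepsilon)$ and the same clamping, and output $2^y$. Pad the runtime to a function of the last round $i$.

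By composition, the pair $(i,y)$ is $\varepsilon$-DP with respect to changing $\Lambda$ by one. Averaging over the coupling of Lemma 5.3 shows that the program is $\varepsilon$-JOT-DP. It halts almost surely, since every round with $c_i>2\Lambda$ stops with probability at least $1/2$.

Stopping in a round with $c_i\le\Lambda$ requires noise of magnitude at least $c_i/2$. The total probability of this is $\sum_i\exp(-\Omega(C2^i))$, which is at most $1/10$ for large $C$. Otherwise $\Lambda_i=\Lambda$ in the last round, and $|y-\Lambda|=O(1/\varepsilon)$ except with probability $1/10$. By (7), $n/10<S\le n$ except with probability $1/10$. Outside these three events, $2^y$ is within a factor $e^{O(1/\varepsilon)}$ of $n$. ∎
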